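# Stable Lower Bounds for the Vectorization of Nonconvex Set Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vectorization scheme of Eichfelder, Quintana and Rocktäschel replaces a set optimization problem with $n$ variables and values in $\mathbb R^m$ by multiobjective problems with finitely many slack vectors. For bounded compact-valued mappings it becomes exact after a uniformly small perturbation. We study what remains of this when the perturbation must be small in the Hölder norm of order $r$, for box constraints, the componentwise order and $m\ge2$. For $r<1$, every Lipschitz problem can still be made exact. This fails at $r=1$: we construct a polynomial problem that no perturbation of small Lipschitz norm makes exact. For $r\ge1$, every semialgebraic Lipschitz problem has arbitrarily small perturbations for which, up to logarithmic factors, $\varepsilon^{-\min\{n,m-1\}(1-1/r)}$ slack vectors give accuracy $\varepsilon$. This exponent is optimal for $1\le r\le2$, and for rational $r>2$ when $n$ is large in terms of $m$ and $r$. In particular, for every $\mu<m-1$ and all large $n$, an open set of polynomial problems needs at least of the order of $\varepsilon^{-\mu}$ slack vectors, whereas $O(\varepsilon^{-(m-1)})$ always suffice.

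**Mathematics subject classifications (MSC 2020):** 90C29, 90C31, 90C59, 14P10

## 1 Introduction

A set optimization problem asks for the feasible points whose image sets are minimal with respect to an order relation between sets [11]. One way to solve it is to pass to a multiobjective problem, and the cost of this step depends on the number of objectives. Instances that need many objectives would matter little if a small change of the data always removed the difficulty. We show that it does not, and we quantify how much such a change can achieve.

**Literature Review.** For convex-valued mappings, a vectorization by linear functionals was given by Jahn [10] and discretized in [8]. For nonconvex problems with the lower set less relation, Eichfelder, Quintana and Rocktäschel [7] introduced multiobjective problems $(\mathcal{VP}_p)$ with $p$ slack vectors. The two schemes are compared in [5], and the second is applied to robust optimization in [6].

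Two results of [7] on bounded compact-valued mappings are our starting point. First, all weakly minimal solutions are $\varepsilon$-solutions of one problem $(\mathcal{VP}_p)$, where $p$ is a covering number of order $\varepsilon^{-m}$ [7, proof of Corollary 3.8]. Second, the mappings for which some $(\mathcal{VP}_p)$ yields exactly the weakly minimal solutions are dense in the uniform Hausdorff metric [7, Theorem 4.2]. The corresponding question for minimal solutions is left open there.

The approximating mappings in that density theorem are in general discontinuous, and so is the inexact problem in [7, Example 4.3]. These results therefore do not tell whether exactness is typical for regular data. We know of no earlier lower bound on $p$ that persists under perturbations.

**Contributions.** We consider box constraints and the cone $\mathbb R^m_+$ with $m\ge2$, and put $k:=\min\{n,m-1\}$. Let $p_F(\varepsilon)$ be the number of slack vectors needed to capture all weakly minimal solutions for the mapping $F$ with accuracy $\varepsilon$. Perturbations are measured in the Hölder norm $\|\cdot\|_r$, which for $r=1$ is the Lipschitz norm.

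- *Lower bounds.* For all $n$ and $m$ we construct a polynomial map $f$ and a box $U$ with the following property. If $1\le r\le2$ and $\|h\|_r$ is small, then $F(x)=(f+h)(x,U)$ satisfies
$$p_F(\varepsilon)\ge c\log(1/\varepsilon)\quad(r=1),\qquad p_F(\varepsilon)\ge c\,\varepsilon^{-k(1-1/r)}\quad(r>1).$$
The second bound extends to $r>2$ when $n$ is large in terms of $m$ and $r$, with $f$ semialgebraic for rational $r$ and polynomial for even $r$ (Theorem 4.6). The bounds hold even if only the strictly minimal solutions have to be captured.

- *Matching upper bounds.* For $r<1$, every Lipschitz problem is made exact by an arbitrarily small translation of its values (Theorem 3.1). The argument also answers the density question of [7] for minimal solutions. For $r\ge1$, every semialgebraic Lipschitz problem has arbitrarily small translations with $p_F(\varepsilon)\le C\varepsilon^{-k(1-1/r)}\log^{3k+3}(1/\varepsilon)$ (Theorem 3.7).

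Thus, for Lipschitz problems, the density theorem extends precisely to the orders $r<1$. For $r=2$ and semialgebraic data, perturbation halves the general exponent $k$ and in the worst case can do no more. We do not close the logarithmic gap, and we do not determine the exponent for $r>2$ and small $n$.

The upper bounds adapt ideas from other areas. Isolating minimizers by random weights goes back to [13], see also [2], and Lemma 3.3 is the exponential shift argument of [12]. Building certificates level by level is customary in Lipschitz optimization [1]. Lemma 3.5 uses a higher-dimensional form of the talweg argument of [3].

**Organization.** Section 2 recalls the scheme and restates it in scalar terms. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 lists what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d_H$ for the Hausdorff distance, $e^i$ for the unit vectors, and $[p]:=\{1,\dots,p\}$. Inequalities between vectors, including strict ones, hold in every component. A *box* is a product of compact nondegenerate intervals. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\varepsilon$.

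For $r>0$, write $r=\ell+\alpha$ with an integer $\ell\ge0$ and $\alpha\in(0,1]$. For a map $h$ of class $C^\ell$ on a box, put
$$\|h\|_r:=\max_{0\le j\le\ell}\sup_x\|D^jh(x)\|+\sup_{x\ne x'}\frac{\|D^\ell h(x)-D^\ell h(x')\|}{\|x-x'\|^\alpha}.$$
If $r\ge1$, then $\|h\|_r$ bounds the Lipschitz constant of $h$. If $r$ is an integer, this norm is equivalent on $C^r$ maps to the usual one.

**Assumption.** *Let $m\ge2$, $K=\mathbb R^m_+$, $e=(1,\dots,1)^\top$ and $k=\min\{n,m-1\}$. The set $\Omega\subseteq\mathbb R^n$ is a box, $F:\Omega\rightrightarrows\mathbb R^m$ has nonempty compact values, and $F(\Omega)$ is bounded.*

Lipschitz continuity of $F$ refers to $d_H$. We call $F$ semialgebraic if its graph is semialgebraic. Let $(\mathcal{SP})$ be the problem of minimizing $F$ over $\Omega$ with respect to the lower set less relation. A point $\bar x\in\Omega$ is

- *weakly minimal* if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+\operatorname{int}K$;
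- *type-two minimal* if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+(K\setminus\{0\})$;
- *strictly minimal* if no $x\in\Omega\setminus\{\bar x\}$ satisfies $F(\bar x)\subseteq F(x)+K$.

The first two solution sets are denoted by $\operatorname{wargmin}(\mathcal{SP})$ and $\operatorname{argmin}^{II}(\mathcal{SP})$. Every element of a compact set lies above a minimal element of that set. In particular, strictly minimal solutions are type-two minimal.

The scheme of [7] consists of the multiobjective problems
$$\min\ (y^1,\dots,y^p)\quad\text{s.t.}\quad x\in\Omega,\ \ y^i\in F(x)\text{ for }i\in[p].\tag{$\mathcal{VP}_p$}$$
For $\varepsilon\ge0$, a feasible point $(\bar x,\bar y^1,\dots,\bar y^p)$ is $\varepsilon$-weakly minimal if no feasible point satisfies $y^i<\bar y^i-\varepsilon e$ for all $i$. The $x$-components of these points form the set $\varepsilon\text{-}\operatorname{wargmin}_x(\mathcal{VP}_p)$, where we omit $\varepsilon$ if it is zero. The $x$-components of the Pareto minimal points form $\operatorname{argmin}_x(\mathcal{VP}_p)$. By [7, Propositions 2.5 and 3.2],
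$$\begin{aligned}\operatorname{argmin}_x(\mathcal{VP}_p)&\subseteq\operatorname{argmin}^{II}(\mathcal{SP})\subseteq\operatorname{wargmin}(\mathcal{SP}),\\ \operatorname{argmin}_x(\mathcal{VP}_p)&\subseteq\operatorname{wargmin}_x(\mathcal{VP}_p)\subseteq\operatorname{wargmin}(\mathcal{SP}).\end{aligned}\tag{2.1}$$

Exactness is expressed by the two finite dimensional vectorization properties of [7]. Property (wFDVP) means that $\operatorname{wargmin}_x(\mathcal{VP}_p)=\operatorname{wargmin}(\mathcal{SP})$ for some $p$. Property (mFDVP) means that $\operatorname{argmin}_x(\mathcal{VP}_p)=\operatorname{argmin}^{II}(\mathcal{SP})$ for some $p$.

**Definition 2.1.** For $\varepsilon>0$, let $p_F(\varepsilon)$ be the least $p$ such that $\varepsilon\text{-}\operatorname{wargmin}_x(\mathcal{VP}_p)$ contains all weakly minimal solutions of $(\mathcal{SP})$. Let $p^s_F(\varepsilon)$ be the least $p$ such that it contains all strictly minimal solutions.

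We have $p^s_F\le p_F$. Each of (wFDVP) and (mFDVP) implies that $p_F^s$ is bounded.

We use a standard nonlinear scalarization, compare [9]. Put
$$\psi(z):=\max_iz_i,\qquad g(x,y):=\min_{z\in F(x)}\psi(z-y),\qquad M(\bar x,x):=\max_{y\in F(\bar x)}g(x,y).$$
An *$\varepsilon$-certificate* for $\bar x$ is a nonempty finite set $Y\subseteq F(\bar x)$ with $\max_{y\in Y}g(x,y)\ge-\varepsilon$ for all $x\in\Omega$.

**Lemma 2.2.** *The following statements hold.*

1. *A point $\bar x$ is weakly minimal if and only if $M(\bar x,\cdot)\ge0$. It belongs to $\varepsilon\text{-}\operatorname{wargmin}_x(\mathcal{VP}_p)$ if and only if it has an $\varepsilon$-certificate with at most $p$ elements.*
2. *We have $M(x,x)=0$. Every maximizer in the definition of $M(\bar x,x)$ is a weakly minimal element of $F(\bar x)$.*
3. *The function $g$ is $1$-Lipschitz in $y$ and in the set $F(x)$. The function $M$ is $1$-Lipschitz in each of the sets $F(\bar x)$ and $F(x)$.*

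*Proof.* We have $g(x,y)\le0$ exactly when $y\in F(x)+K$, and $g(x,y)<-\varepsilon$ exactly when $y-\varepsilon e\in F(x)+\operatorname{int}K$. This gives the first statement. It also gives $g(x,\cdot)\le0$ on $F(x)$, with equality at minimal elements. Since $y'<y$ implies $g(x,y')>g(x,y)$, the second statement follows. The third holds because $\psi$ is $1$-Lipschitz. ∎

The next bounds need no perturbation and serve as a benchmark. The first is the familiar count for approximate Pareto sets [14].

**Proposition 2.3.** *For $\varepsilon\in(0,1]$ we have $p_F(\varepsilon)\le C\varepsilon^{-(m-1)}$. If $F$ is Lipschitz, then $p_F(\varepsilon)\le C\varepsilon^{-k}$.*

*Proof.* Let $\bar x$ be weakly minimal, and let $y,y'$ be weakly minimal elements of $F(\bar x)$. Write $y-y'=v+se$ with $v\perp e$. From $\psi(\pm(y-y'))\ge0$ we get $|s|\le\|v\|$. Hence the weakly minimal elements form a Lipschitz graph over a bounded subset of $e^\perp$. They have an $\varepsilon$-net of size at most $C\varepsilon^{-(m-1)}$, and by Lemma 2.2 this net is an $\varepsilon$-certificate.

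Suppose that $F$ is $L$-Lipschitz. If $y$ attains $M(\bar x,x')$, then
$$g(x,y)\ge M(\bar x,x)-2L\|x-x'\|\quad\text{for all }x\in\Omega.\tag{2.2}$$
Taking one maximizer for each point of an $\varepsilon/(2L)$-net of $\Omega$ gives a certificate of size at most $C\varepsilon^{-n}$. ∎

## 3 Vectorization after a Small Perturbation

For the upper bounds it suffices to translate the values of $F$. Given $w:\Omega\to\mathbb R$, let $F_w(x):=F(x)+w(x)e$. The functions associated with $F_w$ satisfy
$$g_w(x,y+w(\bar x)e)=g(x,y)+w(x)-w(\bar x),\qquad M_w(\bar x,x)=M(\bar x,x)+w(x)-w(\bar x).\tag{3.1}$$
For $r<1$, a distance penalty makes the scheme exact.

**Theorem 3.1.** *For every $\delta>0$ there is $w:\Omega\to[0,\delta]$ with $|w(x)-w(x')|\le2d_H(F(x),F(x'))$ such that $F_w$ satisfies both (wFDVP) and (mFDVP). If $F$ is $L$-Lipschitz and $0<r<1$, then $\|w\|_r\le\delta+(2L)^r\delta^{1-r}$.*

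*Proof.* The pseudometric $\Delta(x,x'):=d_H(F(x),F(x'))$ is totally bounded, because $F(\Omega)$ is bounded. Choose a $\delta/4$-net $x^1,\dots,x^N$ for it with pairwise distinct values. Then choose $c_i\in[0,\delta/2]$ such that
$$c_i<\Delta(x^i,x^j)\quad\text{and}\quad M(x^i,x^j)+c_j-c_i\ne0\qquad(i\ne j).$$
Put $w(x):=\min_i\big(c_i+2\Delta(x,x^i)\big)$ and $A_i:=F_w(x^i)$. Then $w(x^i)=c_i$, and the stated bounds on $w$ hold. For the Hölder bound we use $\min\{\delta,2Lt\}\le\delta^{1-r}(2Lt)^r$.

If $i$ attains the minimum defining $w(x)$, then Lemma 2.2 and (3.1) give $M_w(x,x^i)\le-\Delta(x,x^i)$. Therefore every value of $F_w$ either equals some $A_i$ or is contained in some $A_i+\operatorname{int}K$.

Let $\bar x$ be weakly minimal for $F_w$. Then $F_w(\bar x)=A_i$ for some $i$, and $M_w(\bar x,x^j)>0$ for $j\ne i$. For each $j\neq i$, choose a minimal element $\bar y^j$ of $A_i$ outside $A_j+K$. Let $\bar y^i$ be any minimal element of $A_i$. Then $\bar y^j\notin A_j+\operatorname{int}K$ for all $j\in[N]$.

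Suppose that $y^j\in F_w(x)$ and $y^j\le\bar y^j$ for all $j$. Then $F_w(x)$ is contained in no $A_j+\operatorname{int}K$ and differs from every $A_j$ with $j\ne i$. Hence $F_w(x)=A_i$, and minimality gives $y^j=\bar y^j$ for all $j$. Thus $\bar x\in\operatorname{argmin}_x(\mathcal{VP}_N)$, and for $F_w$ and $p=N$ all sets in (2.1) coincide. ∎

**Remark 3.2.** This proof does not use that $\Omega$ is a box. It also applies to any closed convex pointed cone $K$ with $e\in\operatorname{int}K$: take $\psi(z):=\min\{s\mid se-z\in K\}$ and compute $d_H$ in the norm $\max\{\psi(z),\psi(-z)\}$. Hence (mFDVP) holds on a dense subset of the space in [7, Theorem 4.2], which answers the question raised after that theorem.

For $r\ge1$ we proceed in two steps. A random translation first confines the near-minimizers of $M_w(\bar x,\cdot)$ to few small cubes, for all solutions $\bar x$ at once. We then construct a certificate on each cube. An affine change of variables lets us assume $\Omega=[0,1]^n$ for the rest of the section. Let $\mathcal D_j$ be the family of closed dyadic subcubes with side $2^{-j}$.

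**Lemma 3.3** (cf. [12])**.** *Let $b_1,\dots,b_N\in\mathbb R$, let $X_1,\dots,X_N$ be independent standard exponential variables, and put $Z_i:=b_i+X_i$. For $s\in\mathbb N$, the probability that more than $s$ indices satisfy $Z_i\ge\max_jZ_j-1$ is at most $(2/3)^s$.*

*Proof.* Assume $s<N$. Condition on the set $I$ of indices of the $s$ largest values and on all $Z_j$ with $j\notin I$. Let $T$ be the largest of the latter. The variables $Z_i$, $i\in I$, are then independent, and each is distributed as $\max\{b_i,T\}$ plus a standard exponential variable. The event requires $Z_i\le T+1$ for all $i\in I$. This has probability at most $(1-\exp(-1))^s\le(2/3)^s$. ∎

**Lemma 3.4.** *Let $F$ be $L$-Lipschitz, $r\ge1$ and $\delta>0$. There are $\theta,C>0$ and a function $w$ with $\|w\|_r\le\delta$ such that, for every weakly minimal solution $\bar x$ for $F_w$ and every $j\ge1$, the set*
$$S_j(\bar x):=\{x\in\Omega\mid M_w(\bar x,x)\le\delta_j\},\qquad\delta_j:=\theta j^{-3}2^{-jr},$$
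*is covered by at most $Cj$ cubes of $\mathcal D_j$. Moreover, $w$ is a limit of smooth functions in $\|\cdot\|_r$.*

*Proof.* Fix a smooth function that equals $1$ on $[0,1]^n$ and is supported in $(-\frac12,\frac32)^n$. Let $\varphi_Q$ be its copy rescaled to the cube $Q$. With independent standard exponential variables $X_Q$, put
$$w_j:=-2\delta_j\sum_{Q\in\mathcal D_j}X_Q\varphi_Q,\qquad w:=\sum_{j\ge1}w_j.$$
The supports at each level have bounded overlap, so $\|w_j\|_r\le C\theta j^{-3}\max_{Q\in\mathcal D_j}X_Q$ with $C=C(n,r)$. The maximum has expectation at most $1+nj$. Thus the series converges almost surely, and we can fix $\theta$ so that $\sum_j\|w_j\|_r\le\delta$ with probability at least $2/3$.

Fix $\hat x\in\Omega$ and $j$, and put $\Phi:=M(\hat x,\cdot)+w$. Call $Q\in\mathcal D_j$ *active* for $\hat x$ if $\min_Q\Phi\le\min_\Omega\Phi+2\delta_j$. Split $\mathcal D_j$ into $2^n$ classes according to the parities of the positions of the cubes. Each $\varphi_Q$ vanishes on the other cubes of its class.

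Fix a class and condition on all variables outside it. For $Q$ in this class we then have
$$\min_Q\Phi=-2\delta_j(b_Q+X_Q)$$
with fixed numbers $b_Q$. By Lemma 3.3, the class has more than $sj$ active cubes with probability at most $(2/3)^{sj}$.

Let $\hat x$ range over a $\delta_j/(2L)$-net of $\Omega$ with at most $\exp(Cj)$ points. For a large integer $s$,
$$\sum_{j\ge1}2^n\exp(Cj)(2/3)^{sj}\le1/3.$$
Hence there is an outcome with $\sum_j\|w_j\|_r\le\delta$ in which, for every $j$, each point of the $j$-th net has at most $2^nsj$ active cubes.

Let $\bar x$ be weakly minimal for this $F_w$. Then $\min_xM_w(\bar x,x)=0$, so $S_j(\bar x)$ consists of the $\delta_j$-minimizers of $M(\bar x,\cdot)+w$. A nearest net point $\hat x$ satisfies $|M(\bar x,\cdot)-M(\hat x,\cdot)|\le\delta_j/2$. Thus every cube meeting $S_j(\bar x)$ is active for $\hat x$. ∎

The second step uses the following standard facts. For (S1), (S2) and the component bound see [4], and for the volume bound see [15, Chapter 5].

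**(S1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic mapping with nonempty values has a semialgebraic selection.

**(S2)** A semialgebraic subset of $\mathbb R^j$ with empty interior has dimension less than $j$ and measure zero. Semialgebraic maps do not increase dimension. If their domain is open, they are $C^1$ on an open dense semialgebraic subset.

**(S3)** For every semialgebraic family $(A_\lambda)$ there is $C$ such that each $A_\lambda$ has at most $C$ connected components. Moreover, if $\dim A_\lambda\le j$, then the Hausdorff measure satisfies $\mathcal H^j(A_\lambda\cap Q)\le Ca^j$ for every cube $Q$ with side $a$.

**Lemma 3.5.** *Let $\pi_\lambda:[0,1]^n\to\mathbb R^m$ be a semialgebraic family of maps, not necessarily continuous, whose images have dimension at most $k$. There is $C$ such that, for all $\lambda$ and $q\in\mathbb N$, some collection of at most $Cq^k\log(2q)$ fibers of $\pi_\lambda$ meets each of the $q^n$ grid cubes with side $1/q$.*

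*Proof.* We drop the index $\lambda$. All sets to which we apply (S3) belong to fixed semialgebraic families, so the constants are uniform.

For $I\subseteq[m]$, let $\pi_I$ consist of the components of $\pi$ indexed by $I$. Let $O_I$ be the set of points of $(0,1)^n$ having a neighborhood on which $\pi$ is $C^1$ and $\operatorname{rank}D\pi=\operatorname{rank}D\pi_I=|I|$. These sets are open and semialgebraic, and they are empty for $|I|>k$. Their union is dense and therefore has full measure. So every grid cube $Q$ satisfies
$$\operatorname{vol}(Q\cap O_I)\ge2^{-m}q^{-n}\tag{3.2}$$
for some $I$. It suffices to treat the cubes that satisfy (3.2) for one fixed $I$.

Put $j:=|I|$ and $\sigma:=\pi_I|_{O_I}$. Since $\ker D\pi=\ker D\sigma$, the map $\pi$ is locally constant on each fiber of $\sigma$. By (S3), it takes at most $C$ values there. It is thus enough to meet the cubes with $Cq^j\log(2q)$ fibers of $\sigma$. If $j=0$, the single fiber $O_I$ does this.

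Let $j\ge1$ and $J_\sigma:=\det(D\sigma D\sigma^\top)^{1/2}>0$. On the open set $\sigma(O_I)\subseteq\mathbb R^j$ define
$$\omega(t):=\sup\{1/J_\sigma(x)\mid\sigma(x)=t\}\in(0,\infty].$$
We claim that $\int\omega\le C$. For $R>0$, choose $s(t)\in O_I$ with
$$\sigma(s(t))=t,\qquad1/J_\sigma(s(t))\ge\tfrac12\min\{\omega(t),R\}.$$
By (S1), this choice can be made semialgebraic in $(\lambda,R,t)$. The map $s$ is injective, and it is $C^1$ on an open set of full measure. On that set $D\sigma(s(t))Ds(t)$ is the identity. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $1\le J_\sigma(s(t))\det(Ds^\top Ds)^{1/2}$. By the area formula and (S3),
$$\int\min\{\omega,R\}\,dt\le2\mathcal H^j(\operatorname{im}s)\le C.$$
The constant does not depend on $R$, which proves the claim.

For a cube satisfying (3.2), the coarea formula and (S3) give
$$2^{-m}q^{-n}\le\int_{\sigma(Q\cap O_I)}\int_{Q\cap\sigma^{-1}(t)}\frac{d\mathcal H^{n-j}}{J_\sigma}\,dt\le Cq^{j-n}\int_{\sigma(Q\cap O_I)}\omega(t)\,dt.$$
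If $t$ is drawn with density proportional to $\omega$, the fiber over $t$ therefore meets $Q$ with probability at least $cq^{-j}$. By a union bound, $\lceil c^{-1}q^j\log(2q^n)\rceil$ independent fibers meet all these cubes with probability at least $1/2$. ∎

In the next two statements, $\kappa:=k$ if $F$ is semialgebraic and $\kappa:=n$ otherwise.

**Lemma 3.6.** *Let $F$ be $L$-Lipschitz. There is $C$ such that, for every $\bar x\in\Omega$, $j\ge0$, $Q\in\mathcal D_j$ and $q\in\mathbb N$, some $Y\subseteq F(\bar x)$ with $|Y|\le Cq^\kappa\log(2q)$ satisfies*
$$\max_{y\in Y}g(x,y)\ge M(\bar x,x)-2L\sqrt n\,2^{-j}/q\quad\text{for all }x\in Q.$$

*Proof.* Divide $Q$ into $q^n$ equal cubes. By (2.2), it suffices that each of them contains a point $x'$ for which $M(\bar x,x')$ is attained in $Y$. This is always possible with $|Y|\le q^n$.

If $F$ is semialgebraic, choose a maximizer $y(\bar x,x)$ semialgebraically. The maps $v\mapsto y(\bar x,x^0+av)$ on $[0,1]^n$ form a semialgebraic family with parameters $(\bar x,x^0,a)$. Their images have dimension at most $n$. By Lemma 2.2 they consist of weakly minimal elements of $F(\bar x)$, so they have empty interior and dimension at most $m-1$. Now apply Lemma 3.5. ∎

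**Theorem 3.7.** *Let $F$ be Lipschitz, $r\ge1$ and $\delta>0$. There are $C>0$ and a function $w$ with $\|w\|_r\le\delta$, of class $C^r$ if $r$ is an integer, such that*
$$p_{F_w}(\varepsilon)\le C\,\varepsilon^{-\kappa(1-1/r)}\log^{3\kappa+3}(1/\varepsilon)\qquad\text{for }0<\varepsilon\le\tfrac12.$$

*Proof.* Take $w$ from Lemma 3.4, and let $\bar x$ be weakly minimal for $F_w$. Put $S_0(\bar x):=\Omega$. Let $J\ge0$ be the least integer with $\delta_{J+1}\le\varepsilon$, so that $2^{Jr}\le C/\varepsilon$.

For $0\le j\le J$, cover $S_j(\bar x)$ by at most $C(j+1)$ cubes of $\mathcal D_j$. Apply Lemma 3.6 to the unperturbed mapping $F$ on each of them, with
$$q_j:=\big\lceil2L\sqrt n\,2^{-j}/\delta_{j+1}\big\rceil\le C(j+1)^32^{j(r-1)}.$$
Let $Y$ be the union of the resulting sets, translated by $w(\bar x)e$.

Given $x\in\Omega$, let $j\le J$ be the largest index with $x\in S_j(\bar x)$. By (3.1),
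$$\max_{y\in Y}g_w(x,y)\ge M_w(\bar x,x)-\delta_{j+1}.$$
The right-hand side is positive if $j<J$ and at least $-\varepsilon$ if $j=J$. Thus $Y$ is an $\varepsilon$-certificate. Its size satisfies
$$|Y|\le C\sum_{j=0}^J(j+1)q_j^\kappa\log(2q_j)\le C(J+1)^{3\kappa+3}2^{J(r-1)\kappa},$$
and the bound follows from $2^{Jr}\le C/\varepsilon$. ∎

## 4 Stable Lower Bounds

We now consider mappings $F(x)=f(x,U)$ and allow arbitrary small perturbations of $f$. These may deform the values as well as translate them. A planar example shows the mechanism.

**Example 4.1.** Compare the segment $\{(t,-t)\mid|t|\le1\}$ with the two-point sets
$$\{(\xi+\xi^2,-2),\ (-2,-\xi+\xi^2)\},\qquad|\xi|\le1.$$
For $0\le\varepsilon<1$, the point $(t,-t)-\varepsilon e$ escapes strict domination by such a set exactly when $|t-\xi|\le\xi^2+\varepsilon$. Hence none of these sets strictly dominates the segment. However, within $|\xi|\le\sqrt\varepsilon$, one point of the segment serves only an interval of length at most $4\varepsilon$. A certificate therefore needs at least $1/(2\sqrt\varepsilon)$ points.

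Here the corner $(\xi+\xi^2,-\xi+\xi^2)$ of the undominated region moves along a curve tangent to the segment. A perturbation can destroy this tangency. We therefore let the decision variable adjust the segment, so that tangency returns at another feasible point. Additional points, called guards, keep the different positions of the segment incomparable.

### The construction

Fix $r=\ell+\alpha\ge1$, and put $d:=m-1$ and $s:=\max\{r,2\}$. Let $D:=0$ if $r\le2$ and $D:=\ell$ if $r>2$. Assume that
$$n\ge N:=\binom{d+D}{D}.\tag{4.1}$$
For $r\le2$ this is no restriction. For $r>2$ it implies $k=d$.

Let $\Xi:=[-1,1]^k$, $\Omega:=\Xi\times[0,1]^{n-k}$ and $T:=[-2,2]^d$. Write $x=(\xi,x'')$, regard $\mathbb R^k$ as $\mathbb R^k\times\{0\}\subseteq\mathbb R^d$, and put $x^\circ:=(\frac12,\dots,\frac12)$. For $v\in\mathbb R^n$, let $P_v$ be the polynomial on $\mathbb R^d$ of degree at most $D$ with coefficients $v_1,\dots,v_N$, where $v_1$ is the constant term.

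Since $\psi>0$ on $e^\perp\setminus\{0\}$, there is a linear isomorphism $E:\mathbb R^d\to e^\perp$ with
$$\psi(Et)\ge2\|t\|.\tag{4.2}$$
Let $\Gamma\ge2$ bound $|P_{x-x^\circ}(t)|$ on $\Omega\times T$. For $\nu\in\{\pm e^1,\dots,\pm e^n\}$, choose points $t^\nu\in\mathbb R^d$ at distance at least $\Gamma$ from $T$ and from each other. With constants $A,B,\Lambda\ge1$, put
$$a(x):=E\xi+\Big(A\|\xi\|^s+\sum_jx''_j\Big)e,\qquad b(x):=B\|x-x^\circ\|^2.$$
We define a *sheet*, $2n$ *guards* and $m$ *corner points* by
$$\begin{aligned}S(x,t)&:=Et+\big(P_{x-x^\circ}(t)+b(x)\big)e,&&t\in T,\\G^\nu(x)&:=Et^\nu+\big(\nu^\top(x-x^\circ)+b(x)\big)e,\\z^i(x)&:=a(x)-\Lambda(e-e^i),&&i\in[m].\end{aligned}$$
Let $V$ be the closed ball of radius $1/4$ about $x^\circ$. Since $\|\xi\|\ge1/4$ on $V$, we can fix $A,B,\Lambda$ so large that

- **(C1)** $a(x)\ge2e$ and $a(x)\ge Et^\nu+2e$ for all $x\in V$ and all $\nu$;
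- **(C2)** $b(x)\ge\Gamma+2$ for all $x\in\Omega\setminus V$;
- **(C3)** $Et\ge(3-\Lambda)e$ for all $t\in T$ and for $t=t^\nu$.

We first combine these pieces into the image of a single box.

**Lemma 4.2.** *There are a box $U$ and a Lipschitz map $f:\Omega\times U\to\mathbb R^m$ with the following properties.*

1. *The maps $S$, $G^\nu$ and $z^i$ are the restrictions of $f$ to certain faces of $U$.*
2. *Let $U^*$ be the union of these faces. If $\|h\|_r\le1$, then $(f+h)(x,U)\subseteq(f+h)(x,U^*)+K$ for all $x\in\Omega$.*
3. *The map $f$ is polynomial if $s$ is an even integer, and semialgebraic if $s$ is rational.*

*Proof.* List the guards and corner points as $f^1,\dots,f^q$, and let $U:=T\times[0,1]^q$. Fix a vertex $t^\circ$ of $T$, and take the faces $U_0:=T\times\{0\}$ and $U_i:=\{(t^\circ,e^i)\}$ for $i\in[q]$.

The distance $l_i(u)$ from $u$ to $U_i$ in the $1$-norm is affine on $U$. The faces have mutual distance at least $1$, so at most one $l_i(u)$ is smaller than $1/2$. Hence $\prod_il_i(u)\ge2^{-q}\|u-u^*\|$, where $u^*\in U^*$ is nearest to $u$ in the $1$-norm. For $u=(t,\lambda)$ put
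$$f^0(x,u):=\Big(1-\sum_{i=1}^q\lambda_i\Big)S(x,t)+\sum_{i=1}^q\lambda_if^i(x),\qquad f:=f^0+2^q(L_0+1)\Big(\prod_{i=0}^ql_i\Big)e,$$
where $L_0$ is a Lipschitz constant of $f^0$. The product vanishes on $U^*$, and $(f+h)(x,u)\ge(f+h)(x,u^*)$. All three statements follow. ∎

From now on $\rho>0$ is sufficiently small in terms of $n,m,r$, and $h$ is any map with $\|h\|_r\le\rho^2$. Constants in $O(\cdot)$ depend only on $n,m,r$.

The mappings $(f+h)(\cdot,U)$ and $(f+h)(\cdot,U^*)$ have the same functions $g$ and $M$. Since $g(x,\cdot)$ is nonincreasing, their smallest certificates also have the same size. We may therefore work with $F:=(f+h)(\cdot,U^*)$. Its values consist of the perturbed pieces $\tilde S(x,t)$, $\tilde G^\nu(x)$ and $\tilde z^i(x)$.

Define the perturbed corner $\tilde a(x)$ by $\tilde a_i(x):=\tilde z^i_i(x)$. Then $\|\tilde a-a\|_r=O(\rho^2)$, and the term $\sum_jx_j''$ in $a$ ensures that
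$$\tilde a(\xi,x'')\ge\tilde a(\xi,0).\tag{4.3}$$
The next lemma describes the height of this corner above the sheet.

**Lemma 4.3.** *For $\|v\|\le\rho$ and $\xi\in\Xi$ there are $\tau_v(\xi)\in T$ and $H_v(\xi)\in\mathbb R$ with*
$$\tilde a(\xi,0)=\tilde S(x^\circ+v,\tau_v(\xi))+H_v(\xi)e.\tag{4.4}$$
*They satisfy $\|\tau_v(\xi)-\tau_v(\xi')\|\ge\frac12\|\xi-\xi'\|$ and*
$$H_v(\xi)=A\|\xi\|^s-P_v(\xi)+R_v(\xi).$$
*Here $\|R_v\|_r=O(\rho^2)$, the value $R_v(\xi)$ is $O(\rho)$-Lipschitz in $v$, and the derivatives of $R_v$ up to order $\ell$ are continuous in $(v,\xi)$.*

*Proof.* Using $\mathbb R^m=e^\perp\oplus\mathbb Re$, write
$$(\tilde S-S)(x^\circ+v,t)=E\zeta(v,t)+\beta(v,t)e,\qquad(\tilde a-a)(\xi,0)=E\zeta_0(\xi)+\beta_0(\xi)e.$$
The four maps on the right are $O(\rho^2)$ in $\|\cdot\|_r$. The $e^\perp$-component of (4.4) reads
$$\tau=\xi+\zeta_0(\xi)-\zeta(v,\tau).$$
The right-hand side is a contraction of $T$ into itself, so there is a unique solution $\tau_v(\xi)$. The equation shows that $\tau_v(\xi)-\xi$ has size $O(\rho^2)$ and is $O(\rho^2)$-Lipschitz in $(v,\xi)$. This gives the lower Lipschitz bound. For $r=1$ it also gives
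$$\|\tau_v-\iota\|_r=O(\rho^2),\tag{4.5}$$
where $\iota:\mathbb R^k\to\mathbb R^d$ is the inclusion.

If $r>1$, the implicit function theorem shows that $\tau$ is $C^\ell$ in $(v,\xi)$, with
$$D(\tau_v-\iota)=(I+D_t\zeta)^{-1}(D\zeta_0-D_t\zeta\,\iota).$$
By repeated differentiation, each derivative of $\tau_v-\iota$ of order $1,\dots,\ell$ is a sum of products of entries of $(I+D_t\zeta)^{-1}$ and derivatives of $\zeta,\zeta_0$ of order at most $\ell$. Each product contains at least one such derivative. Since $\tau_v$ is Lipschitz, (4.5) follows again.

The $e$-component of (4.4) gives the formula for $H_v$, with
$$R_v(\xi)=P_v(\xi)-P_v(\tau_v(\xi))-B\|v\|^2+\beta_0(\xi)-\beta(v,\tau_v(\xi)).$$
The claims on $R_v$ follow from the chain rule and the estimates on $\tau$. ∎

**Lemma 4.4.** *If $\|v\|\le\rho$ and $H_v>0$ on $\Xi$, then $\bar x:=x^\circ+v$ is strictly minimal.*

*Proof.* For each $x=(\xi,x'')\ne\bar x$ we find $y\in F(\bar x)$ outside $F(x)+K$. Note that $\tilde z^i(x)\le y$ requires $\tilde a_i(x)\le y_i$. Hence no corner point of $F(x)$ lies below $y$ if $y<\tilde a(x)$.

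Suppose first that $x\notin V$, and take $y:=\tilde S(\bar x,\tau_v(\xi))$. By (4.3) and (4.4), $y<\tilde a(x)$. The mean of the coordinates of $y$ is $O(\rho)$. By (C2), this mean is at least $1$ for every sheet point and guard of $F(x)$. Thus none of them lies below $y$.

Now suppose that $x\in V$. Choose $\nu$ with $\nu^\top(x-\bar x)\ge\|x-\bar x\|/\sqrt n$, and take $y:=\tilde G^\nu(\bar x)=Et^\nu+O(\rho)$. By (C1), $y<\tilde a(x)$. Convexity of $b$ gives $b(x)-b(\bar x)\ge-2B\rho\|x-\bar x\|$, so
$$\tilde G^\nu(x)-y\ge\big(n^{-1/2}-2B\rho-\rho^2\big)\|x-\bar x\|\,e>0.$$
Every other guard, and every sheet point, of $F(x)$ has the form $z=Et+\sigma e+O(\rho^2)$ with $\|t-t^\nu\|\ge\Gamma$ and $\sigma\ge-\Gamma$. By (4.2), $\psi(z-y)\ge\Gamma-O(\rho)>0$. Again no point of $F(x)$ lies below $y$. ∎

We now show that a contact of order $r$ survives every admissible perturbation.

**Lemma 4.5.** *There are $v^*$ with $\|v^*\|\le\rho/2$ and $\xi^*=O(\rho)$ such that $H_{v^*}\ge0$ on $\Xi$ and*
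$$H_{v^*}(\xi)\le\gamma\|\xi-\xi^*\|^r\qquad\text{whenever }\|\xi-\xi^*\|\le\rho.$$
*The constant $\gamma$ depends only on $n,m,r$, and $\gamma=1/8$ if $r=1$.*

*Proof.* Let $r\le2$ and $v=\lambda e^1$, so that $H_v(\xi)=A\|\xi\|^2-\lambda+R_v(\xi)$. The minimum of $H_v$ over $\Xi$ is continuous in $\lambda$, positive at $\lambda=-\rho/2$ and negative at $\lambda=\rho/2$. Choose $v^*$ for which it is zero, and let $\xi^*$ be a minimizer. From $H_{v^*}(\xi^*)\le H_{v^*}(0)$ we obtain $\|\xi^*\|^2=O(\rho^2)$, so $\xi^*$ is an interior point.

If $r>1$, the gradient of $H_{v^*}$ vanishes at $\xi^*$ and is Hölder continuous of order $r-1$ with a bounded constant. This gives the estimate. If $r=1$, then $H_{v^*}$ is $O(\rho)$-Lipschitz on the ball in question, which gives it with $\gamma=1/8$.

Let $r>2$, so that $k=d$, $s=r$ and $D=\ell$. Consider the closed ball of radius $\rho/2$ in $\mathbb R^N\times\{0\}\subseteq\mathbb R^n$. Map each $v$ in it to the coefficient vector of the Taylor polynomial of degree $\ell$ of $R_v$ at $0$. By Lemma 4.3, this map is continuous and its values have norm $O(\rho^2)$. Brouwer's theorem provides a fixed point $v^*$. Taylor's theorem then gives
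$$|R_{v^*}(\xi)-P_{v^*}(\xi)|\le O(\rho^2)\|\xi\|^r\qquad(\xi\in\Xi).$$
Hence $0\le H_{v^*}(\xi)\le2A\|\xi\|^r$, and we take $\xi^*=0$. ∎

These lemmata yield our main result.

**Theorem 4.6.** *Let $n\ge1$, $m\ge2$ and $r\ge1$. If $r>2$, assume that $n\ge\binom{m+\lceil r\rceil-2}{m-1}$. Then there are boxes $\Omega\subseteq\mathbb R^n$ and $U$, a Lipschitz map $f:\Omega\times U\to\mathbb R^m$, and $\eta,c,\varepsilon_0>0$ such that every mapping $F=(f+h)(\cdot,U)$ with $\|h\|_r\le\eta$ has the following properties.*

1. *For $0<\varepsilon\le\varepsilon_0$,*
$$p_F(\varepsilon)\ge p_F^s(\varepsilon)\ge\begin{cases}c\log(1/\varepsilon)&\text{if }r=1,\\c\,\varepsilon^{-k(1-1/r)}&\text{if }r>1.\end{cases}$$
*In particular, both (wFDVP) and (mFDVP) fail.*
2. *Some weakly minimal solution lies outside $\bigcup_p\operatorname{wargmin}_x(\mathcal{VP}_p)$.*

*The map $f$ is the same polynomial for all $r\in[1,2]$. For $r>2$, it is polynomial if $r$ is an even integer and semialgebraic if $r$ is rational.*

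*Proof.* The assumption on $n$ is (4.1). Take the construction above and put $\eta:=\rho^2$. For $0\le\varepsilon\le\rho/2$, let $v:=v^*-\varepsilon e^1$ and $x^\varepsilon:=x^\circ+v$. Since $P_v=P_{v^*}-\varepsilon$, Lemma 4.3 gives
$$H_{v^*}+\varepsilon/2\le H_v\le H_{v^*}+2\varepsilon.\tag{4.6}$$
By Lemma 4.4, $x^\varepsilon$ is strictly minimal for $\varepsilon>0$. By continuity of $M$, the limit point $x^\circ+v^*$ is weakly minimal.

Let $Y$ be an $\varepsilon$-certificate for $x^\varepsilon$, and let $x=(\xi,0)$ with $\|\xi-\xi^*\|\le\rho$. Some $y\in Y$ satisfies $g(x,y)\ge-\varepsilon$, and we say that this $y$ *serves* $\xi$. Then $\tilde z^i(x)<y-\varepsilon e$ fails for every $i$. Moreover,
$$\tilde a(x)=O(\rho),\qquad\tilde z^i(x)=-\Lambda(e-e^i)+O(\rho).$$

By (C1), $\tilde z^i(x^\varepsilon)\ge\tilde z^i(x)+e$, so $y$ is not a corner point. Hence $y\ge(2-\Lambda)e$ by (C3). It follows that $\tilde z^i(x)<y-\varepsilon e$ can fail only in the $i$-th coordinate. As this holds for every $i$,
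$$y\le\tilde a(x)+\varepsilon e.$$
This excludes the guards, for which $\psi(y)\ge2\Gamma-O(\rho)$. Thus $y=\tilde S(x^\varepsilon,t)$ for some $t\in T$.

The map $t\mapsto\tilde S(x^\varepsilon,t)-Et$ is $O(\rho)$-Lipschitz. By (4.2), (4.4), (4.6) and Lemma 4.5,
$$\|t-\tau_v(\xi)\|\le\psi\big(\tilde S(x^\varepsilon,t)-\tilde S(x^\varepsilon,\tau_v(\xi))\big)\le H_v(\xi)+\varepsilon\le\gamma\|\xi-\xi^*\|^r+3\varepsilon.$$
Consequently, if one element of $Y$ serves both $\xi$ and $\xi'$, then
$$\tfrac12\|\xi-\xi'\|\le\gamma\big(\|\xi-\xi^*\|^r+\|\xi'-\xi^*\|^r\big)+6\varepsilon.\tag{4.7}$$

Let $r>1$ and $0<\varepsilon^{1/r}\le\rho$. The ball in $\mathbb R^k$ of radius $\varepsilon^{1/r}$ about $\xi^*$ contains at least $c(\varepsilon^{1/r}/\varepsilon)^k$ points with mutual distances greater than $(4\gamma+12)\varepsilon$. By (4.7), they are served by distinct elements of $Y$.

Let $r=1$, and consider $\xi^j:=\xi^*+\rho4^{-j}e^1$ for $j\ge0$. If $i<j$ and one element serves $\xi^i$ and $\xi^j$, then (4.7) gives
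$$\tfrac38\rho4^{-i}\le\tfrac14\rho4^{-i}+6\varepsilon.$$
Hence the points with $\rho4^{-j}>48\varepsilon$ are served by distinct elements, and $|Y|\ge c\log(1/\varepsilon)$ for small $\varepsilon$. Together with Lemma 2.2, these two counts prove the first statement.

Finally, let $\varepsilon=0$. For every $r\ge1$ we have $\gamma\|\xi^j-\xi^*\|^r\le\frac18\|\xi^j-\xi^*\|$ for large $j$. The same computation shows that these infinitely many points need distinct elements. So $x^\circ+v^*$ has no $0$-certificate, which proves the second statement. ∎

A translation by $w(x)e$ is a particular perturbation $h$. Hence Theorem 3.1 does not extend to $r=1$. Likewise, the exponent $k(1-1/r)$ in Theorem 3.7 is optimal for semialgebraic Lipschitz mappings if $1\le r\le2$, and also if $r>2$ is rational and (4.1) holds. For smooth and polynomial data we obtain the following.

**Corollary 4.7.** *Let $m\ge2$.*

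1. *Let $r\in\{1,2\}$, or let $r$ be an even integer satisfying (4.1). Take $\Omega$ and $U$ from Theorem 4.6. The infimum of all $\mu\ge0$ such that $p_{f(\cdot,U)}(\varepsilon)=O(\varepsilon^{-\mu})$ for a dense set of $f\in C^r(\Omega\times U,\mathbb R^m)$ equals $k(1-1/r)$.*
2. *Let $\mu=k/2$ with $n$ arbitrary, or let $\mu<m-1$ with $n$ large in terms of $m$ and $\mu$. For suitable boxes $\Omega,U$ and every sufficiently large degree bound, there is a nonempty open set of polynomial maps $f$ for which (wFDVP) and (mFDVP) fail and $p_{f(\cdot,U)}(\varepsilon)\ge c\varepsilon^{-\mu}$ for all small $\varepsilon$.*

*Proof.* Polynomials are dense in $C^r(\Omega\times U,\mathbb R^m)$, and they define semialgebraic Lipschitz mappings. The first statement thus follows from Theorems 3.7 and 4.6. For the second, apply Theorem 4.6 with $r=2$, or with an even $r>2$ such that $(m-1)(1-1/r)\ge\mu$. The condition $\|h\|_r<\eta$ is open in every finite dimensional space of polynomials. ∎

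## 5 Conclusions

For Lipschitz problems, exactness of the vectorization scheme can be restored by perturbations that are small in any Hölder norm of order below one. In general it cannot be restored by perturbations that are small in the Lipschitz norm. The exponent $m-1$ in Proposition 2.3 cannot be replaced by a smaller exponent independent of $n$, even for generic polynomial data. For semialgebraic Lipschitz problems and $1\le r\le2$, the best exponent that perturbation can guarantee is $\min\{n,m-1\}(1-1/r)$.

Three questions remain open. We do not know the correct power of the logarithm. For $r>2$, our construction spends one decision variable on each Taylor coefficient, and the optimal exponent with fewer variables is unknown. Finally, the corners in Section 4 rely on nonconvex values, so the convex-valued case needs a separate analysis.
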